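# On a damping sequence which beats Karlin's rate in Brown's alternating method

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Brown's alternating method for a matrix game, the two players in turn move toward a best reply. We give the players separate stepsizes, depending only on time, and break ties by the least index. A random construction yields one damping sequence such that, for every $m\times n$ zero-sum game with entries in $[-1,1]$ and every starting point, the duality gap after $t\ge2$ rounds is at most $C(m+n)^3t^{-2/3}\ln t$. This is faster than the rate $t^{-1/2}$ which Karlin conjectured for the classical stepsizes. No stepsizes in $[0,1)$ give a uniform bound below $1/(t+1)$, and we leave open whether $2/3$ is the best exponent. For biaffine games on convex bodies, we prove the expected gap $O((\ln T/T)^{3/5})$ from a uniformly random start, with random stepsizes tuned to the dimension and to the number $T$ of rounds.

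## 1. The alternating procedure

Let $A=(a(i,j))$ be an $m\times n$ matrix with $|a(i,j)|\le1$, and put $k=m+n$. For $X\in\mathbb R^m$ and $Y\in\mathbb R^n$ set
$$h(Y)=\max_i\,(AY)_i,\qquad g(X)=\min_j\,(X^{\mathsf T}A)_j .$$
Let $i(Y)$ and $j(X)$ be the least indices at which these extrema are attained. On pairs of mixed strategies, the *duality gap* $f(x,y)=h(y)-g(x)$ is a non-negative convex function whose zeros are the equilibria.

Starting from mixed strategies $x_0,y_0$, we consider the procedure
$$x_t=(1-\alpha_t)x_{t-1}+\alpha_t e_{i(y_{t-1})},\qquad y_t=(1-\beta_t)y_{t-1}+\beta_t e_{j(x_t)},\tag{1}$$
where the $e_i$ are the unit vectors. The pairs $(\alpha_t,\beta_t)\in[0,1)^2$ are fixed in advance and form the *damping sequence*. The choice $\alpha_t=\beta_t=1/(t+1)$ gives fictitious play [6] in its original, alternating form (see [5]). We will specify damping sequences by weights $u_0,v_0>0$ and $u_t,v_t\ge0$:
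$$\alpha_t=\frac{u_t}{u_0+\dots+u_t},\qquad \beta_t=\frac{v_t}{v_0+\dots+v_t}.\tag{2}$$

For a given sequence, let $d_t(k)$ be the supremum of $f(x_t,y_t)$ over all matrices as above with $m+n=k$ and all starting points. Our objective is to make $d_t(k)$ small.

Vaserstein [18] took Brown's method as the motivating example for the problem of the best damping sequence. He solved that problem for a model class, in which every search segment contains a point where the error is reduced by a fixed factor $\theta<1$. Brown's method lies outside this class: already in matching pennies, $f$ may increase along the whole segment on which a player moves. Here we treat (1) itself. We construct a single sequence with
$$d_t(k)\le Ck^3\,t^{-2/3}\ln t\qquad\text{for all }k,t\ge2$$
(see Theorem 2 below), while every sequence has $d_t(4)\ge1/(t+1)$ (Theorem 1). On arbitrary convex bodies we get the exponent $3/5$, in expectation, for a random start and a prescribed number of rounds (Theorem 3).

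For equal weights, Robinson [15] proved convergence, and Shapiro [17] obtained the rate $O(t^{-1/(k-2)})$. Karlin [10] conjectured the rate $O(t^{-1/2})$. With simultaneous moves this holds for diagonal matrices and lexicographic tie-breaking [1], but not in general. Daskalakis and Pan [7] refuted it with adversarial ties, and Wang [19] with no ties after the first step. Abernethy, Lazarsfeld and Wibisono [2] then excluded every exponent independent of the size of the game. For convergence under general damping see [4] and [9]. We have found no published bound better than $t^{-1/2}$, valid in all matrix games, for any damping sequence.

Faster rates are known when the replies themselves are changed. For example, alternating mirror descent has the rate $t^{-2/3}$ [20], and optimistic fictitious play has the rate $1/t$ in $2\times2$ games with a unique interior equilibrium [11]. Proximal methods reach $1/t$ in general [14]. Our results concern what the choice of stepsizes alone can do.

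The proofs use the fact that (1) can be run backward. We write the error as the difference of a forward and a backward martingale, a device due to Lyons and Zheng [13]. To pass the exponent $1/2$, we show that the main martingales need to be counted only near the moments when a best reply changes. In Theorem 2 this is done by inspecting the random variables in an adaptive order, in the spirit of [16]. Random walks and coin tosses were used to stabilize best replies in [8] and [12], and the preservation of volume by alternating steps was used in [3].

## 2. A lower bound for every damping sequence

**Theorem 1.** *For every damping sequence and every $T\ge0$ we have $d_T(4)\ge1/(T+1)$.*

*Proof:* By (1),
$$x_T=w_0x_0+\sum_{t=1}^Tw_te_{i(y_{t-1})},$$
where the numbers $w_t\ge0$ have sum $1$ and depend only on the damping sequence. Pick $t$ with $w_t\ge1/(T+1)$. For
$$A=\begin{pmatrix}\mu&-1\\0&0\end{pmatrix},\qquad0<\mu\le1,$$
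the gap $f(x,y)$ is at least the first coordinate of $x$. If $t=0$, it suffices to take $x_0=e_1$.

Let $t\ge1$. Put $q_s=\frac12\prod_{r=1}^s(1-\beta_r)$, and take $\mu=q_{t-1}/(1-q_{t-1})$, $x_0=e_2$, $y_0=(\frac12,\frac12)$. Then $i(y)=1$ exactly when the second coordinate of $y$ is at most $q_{t-1}$. Until the first row is played, the column player chooses the first column, so the second coordinate of $y_s$ is $q_s$.

Let $s$ be the least index with $q_s=q_{t-1}$. Then $i(y_s)=1$. Also $\beta_r=0$ for $s<r<t$, so $y_{t-1}=y_s$. Thus the first row is played in round $t$, and $f(x_T,y_T)\ge w_t$. ■

## 3. A damping sequence with exponent 2/3

Let $\xi_s,\eta_s,\gamma_s$ $(s\ge1)$ be independent random variables with values in $\{0,1\}$, such that
$$\mathbf P(\xi_s=1)=\mathbf P(\eta_s=1)=\tfrac12,\qquad\mathbf P(\gamma_s=1)=s^{-1/4}.$$
Call $s$ a *cut* if $s=0$ or $\gamma_s=1$, and let $0=s_0<s_1<\cdots$ be the cuts. Set
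$$u_0=v_0=1,\qquad u_t=\sum_{s_{t-1}<s\le s_t}\xi_s,\qquad v_t=\sum_{s_{t-1}<s\le s_t}\eta_s.\tag{3}$$
Thus the weights vary greatly from one round to the next, while within a typical round the two players have nearly equal weights.

**Theorem 2.** *With probability one, the damping sequence (2), (3) has the following properties:*

(a) *$\alpha_t\to0$, $\beta_t\to0$, and $\sum\alpha_t=\sum\beta_t=\infty$;*

(b) *there is a number $C$, depending only on the sequence, such that*
$$d_t(k)\le Ck^3\,t^{-2/3}\ln t\qquad\text{for all }k\ge2,\ t\ge2;$$

(c) *if a game has a unique equilibrium, and it is not a pair of pure strategies, then for every starting point*
$$\limsup_{t\to\infty}\ t^{2/3}(\ln t)^{1/2}f(x_t,y_t)>0.$$

*Proof:* (a) By the strong law of large numbers, almost surely
$$s_t\sim(3t/4)^{4/3},\qquad u_0+\dots+u_t\sim v_0+\dots+v_t\sim s_t/2.\tag{4}$$
Hence $1-\alpha_t\to1$ and $\prod(1-\alpha_t)=0$, and the same holds for $\beta_t$.

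(b) Fix $k\ge2$ and $S\ge2$. We declare $S$ to be a cut and consider only indices $s\le S$. At the end we will take $S=s_t$, in which case this changes nothing. Put
$$D=4k^3\ln(3S),\qquad H=\sqrt{2DS},\qquad\lambda=\frac1{2\sqrt S},\qquad\zeta_s=1-s^{1/4}\gamma_s .$$
Note that $D\ge14k^2$, $\mathbf E\zeta_s=0$, and $|\lambda\zeta_s|\le\frac12$.

*Step 1. Paths.* A *round* is an interval $[c,c']$ between consecutive cuts. A *path* is a sequence $(X_s,Y_s)\in\mathbb R^m\times\mathbb R^n$, $0\le s\le S$, such that for each round $[c,c']$ and $c<s\le c'$,
$$X_s=X_{s-1}+\xi_se_{I_s},\quad Y_s=Y_{s-1}+\eta_se_{J_s},\quad\text{where } I_s=i(Y_c),\ J_s=j(X_{c'}).\tag{5}$$
The path starting at $(x_0,y_0)$ is called the *true path*. At $s=s_t$ it equals
$$\big((u_0+\dots+u_t)x_t,\ (v_0+\dots+v_t)y_t\big).$$

Once the random variables are given, each point is the first point of exactly one path. It is also the last point of exactly one path, because from $(X_{c'},Y_{c'})$ one finds successively $J_{c'}$, $Y_c$, $I_{c'}$, $X_c$.

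Write $i_s=i(Y_s)$ and $j_s=j(X_s)$. A round is *quiet* if $(i_s,j_s)$ is constant on it, and *active* otherwise. Let $Q$ be the set of those $s$ with $0<s<S$ which lie in an active round, endpoints included.

*Step 2. Six inequalities.* Fix the game and an $m\times n$ matrix $b$ with $|b(i,j)|\le1$. Consider the inequalities
$$\begin{gathered}\sum_{s=1}^S(2\xi_s-1)\,b(I_s,j_{s-1})\le H,\qquad\sum_{s=1}^S(2\eta_s-1)\,b(i_{s-1},J_s)\le H,\\ \sum_{s\in Q}\zeta_s\,b(I_s,j_s)\le\lambda\sum_{s\in Q}\zeta_s^2+\frac D\lambda,\end{gathered}\tag{6}$$
and
$$\begin{gathered}\sum_{s=1}^S(2\xi_s-1)\,b(I_s,j_s)\le H,\qquad\sum_{s=1}^S(2\eta_s-1)\,b(i_s,J_s)\le H,\\ \sum_{s\in Q}\zeta_s\,b(i_s,J_{s+1})\le\lambda\sum_{s\in Q}\zeta_s^2+\frac D\lambda.\end{gathered}\tag{7}$$
We claim that, for the path with a prescribed first point, each inequality in (6) fails with probability at most $e^{-D}$. We claim the same for (7) and the path with a prescribed last point.

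Condition on all the variables $\gamma$ and $\eta$. If the first point is prescribed, then $(I_s,j_{s-1})$ is determined by the $\xi_r$ with $r<s$. If the last point is prescribed, then $(I_s,j_s)$ is determined by the $\xi_r$ with $r>s$. In each case the relevant sum is a martingale with increments bounded by $1$, and the Azuma–Hoeffding inequality applies. The sums containing $\eta_s$ are treated in the same way, after conditioning on $\gamma$ and $\xi$.

For the third inequality in (6), condition on $\xi$ and $\eta$. We describe a rule which inspects the variables $\gamma_s$ one at a time, inspects exactly those with $s\in Q$, and knows $(I_s,j_s)$ before it inspects $\gamma_s$.

The rule works in stages. At the start of a stage it knows a cut $c$ and the point $(X_c,Y_c)$, and it has inspected exactly the indices in $Q\cap[1,c]$. Initially $c=0$. It forms the *straight continuation*
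$$\tilde X_s=X_c+(\xi_{c+1}+\dots+\xi_s)e_{i_c},\qquad\tilde Y_s=Y_c+(\eta_{c+1}+\dots+\eta_s)e_{j_c}.$$
Let $\tau$ be the least $s\in(c,S]$ with $(i(\tilde Y_s),j(\tilde X_s))\ne(i_c,j_c)$, and let $\tau=\infty$ if there is none. By (5) and induction, the rounds contained in $[c,\tau)$ follow the straight continuation and are quiet, wherever the cuts may lie. So if $\tau=\infty$, the rule stops.

Otherwise let $[c',c'']$ be the round with $c'<\tau\le c''$. It is active, since a quiet round would follow the straight continuation through $\tau$. Moreover, $I_s=i_c$ and $X_s=\tilde X_s$ for $c<s\le c''$. Hence for these $s$
$$(I_s,j_s)=(i_c,j(\tilde X_s)),$$
and the right side is known at the start of the stage.

The rule finds $c'$ by inspecting $\gamma_{\tau-1},\gamma_{\tau-2},\dots$, and then finds $c''$ by inspecting $\gamma_\tau,\gamma_{\tau+1},\dots$. Each search ends at the first cut it meets, and the known cuts $c$ and $S$ are not inspected. The indices inspected in this stage are exactly those in $Q\cap(c,c'']$. The rule now computes $(X_{c''},Y_{c''})$ and begins the next stage at $c''$.

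Each inspected variable is independent of the earlier inspections, and its coefficient is known beforehand. Therefore
$$\mathbf E\prod_{s\in Q}\big(1+\lambda\zeta_s\,b(I_s,j_s)\big)=1.$$
Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, Markov's inequality gives the claim for the third inequality in (6).

This argument used no property of the maps $i(\cdot)$ and $j(\cdot)$. When read from $S$ down to $0$, the system (5) has the same form, with the players exchanged and the increments negated. So, for a prescribed last point, the mirror image of the rule inspects exactly $Q$ and knows $(i_s,J_{s+1})$ before it inspects $\gamma_s$. This proves the claim for the third inequality in (7).

*Step 3. All games at once.* The last point of the true path has the form $(x_0,y_0)+z$ with $z\in\{0,\dots,S\}^k$. Any path ending at a point of this form stays in $(x_0,y_0)+\{-S,\dots,S\}^k$.

Say that two triples $(A,x_0,y_0)$ with the same $m,n$ have the same *type* if they give the same functions $P\mapsto j(x_0+P)$ and $P'\mapsto i(y_0+P')$ on integer vectors with coordinates in $[-S,S]$. For given $b$ and $z$, the events of Step 2 for the true path and for the path ending at $(x_0,y_0)+z$ depend only on the type.

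The type is determined by the signs of at most $F=k^2(2S+1)^k$ linear forms in the entries of $A$, $Ay_0$ and $x_0^{\mathsf T}A$. There are at most $k^2$ such entries. Now $F$ linear forms in $d$ variables have at most $(2F+1)^d$ sign patterns, zeros included. Indeed, the maximal number $\pi(F,d)$ satisfies $\pi(F,d)\le\pi(F-1,d)+2\pi(F-1,d-1)$. So there are at most $(3S)^{2k^3}$ types.

Consequently there are at most $(3S)^{3k^3}$ ways to choose $m$, a type, a vector $z$, and a matrix $b$ with entries $\pm1$. Outside an event of probability
$$6(3S)^{3k^3}e^{-D}=6(3S)^{-k^3},$$
all six inequalities therefore hold on the true path, for all games with $m+n=k$, all starting points, and all such $b$. By linearity they then hold for all $b$ with entries in $[-1,1]$, and also with absolute values on the left.

These probabilities are summable over $S$ and $k$. Hence almost surely (6) and (7) hold in this sense for all but finitely many pairs $(S,k)$. In Steps 4 and 5 we assume that they hold.

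*Step 4. The number of switches.* If $i_s\ne i_{s-1}$, then $\eta_s=1$ and
$$a(i_s,J_s)>a(i_{s-1},J_s).$$
Indeed, otherwise the two rows would be tied at both $Y_{s-1}$ and $Y_s$, contrary to the rule of the least index. Since $i_s=i_{s-1}$ when $\eta_s=0$, we get from (6) and (7)
$$\sum_{s=1}^S\big[b(i_s,J_s)-b(i_{s-1},J_s)\big]=\sum_{s=1}^S(2\eta_s-1)\big[b(i_s,J_s)-b(i_{s-1},J_s)\big]\le2H.\tag{8}$$
Take $b(i,j)=m^{-1}\#\{i':a(i',j)<a(i,j)\}$. Each change of $i_s$ contributes at least $1/m$ to (8), so $i_s$ changes at most $2mH$ times. In the same way $j_s$ changes at most $2nH$ times. Thus the total number $N$ of changes satisfies
$$N\le2kH.\tag{9}$$

There are at most $N$ active rounds, so $Q$ contains at most $2N$ cuts. We have $\zeta_s^2\le\sqrt S$ at a cut and $\zeta_s=1$ elsewhere. Hence
$$\lambda\sum_{s\in Q}\zeta_s^2+\frac D\lambda\le\frac{\sqrt S}2+2kH+2D\sqrt S\le3D\sqrt S.\tag{10}$$

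*Step 5. The gap.* Set $\varphi_s=a(I_s,j_s)$ for $1\le s\le S$, and $\psi_s=a(i_s,J_{s+1})$ for $0\le s<S$. By the definition of $h$ and $g$,
$$h(Y_s)-h(Y_{s-1})\le\eta_s\,a(i_s,J_s),\qquad g(X_s)-g(X_{s-1})\ge\xi_s\,a(I_s,j_s).$$
We sum over $s$ and use (7) and (8) with $b=A$. This gives
$$h(Y_S)-g(X_S)\le2+2H+\tfrac12\Sigma,\qquad\text{where }\ \Sigma=\sum_{s=0}^{S-1}\psi_s-\sum_{s=1}^S\varphi_s.\tag{11}$$
Since $1=\zeta_s+s^{1/4}\gamma_s$,
$$\Sigma=\psi_0-\varphi_S+\sum_{0<s<S}\zeta_s(\psi_s-\varphi_s)+\sum_{0<s<S}s^{1/4}\gamma_s(\psi_s-\varphi_s).$$

If $0<s<S$ and $s\notin Q$, then every round containing $s$ is quiet. So $I_s=i_s$ and $J_{s+1}=j_s$, whence $\psi_s=\varphi_s$. The first sum is therefore a sum over $Q$. By (6), (7) and (10), it is at most $6D\sqrt S$.

Let $a_t$ be the value of $a(I_s,J_s)$ in the $t$-th round. At a cut $s=s_t$ with $0<s<S$ we have $\varphi_s=a_t$ and $\psi_s=a_{t+1}$. So the second sum is $\sum_ts_t^{1/4}(a_{t+1}-a_t)$. Summation by parts bounds it by $2S^{1/4}$. Altogether $\Sigma\le7D\sqrt S$.

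Now let $S=s_t$. By (6) with $b=\pm1$ constant, the total weights $u_0+\dots+u_t$ and $v_0+\dots+v_t$ differ from $S/2$ by at most $1+H/2$. Since $h$ and $g$ are positively homogeneous, (11) gives
$$\tfrac S2f(x_t,y_t)\le h(Y_S)-g(X_S)+2+H\le4+3H+\tfrac72D\sqrt S\le5D\sqrt S.$$
Thus $d_t(k)\le40k^3s_t^{-1/2}\ln(3s_t)$, except for finitely many pairs $(t,k)$. Since $f\le2$, the assertion follows from (4).

(c) Let $(x^*,y^*)$ be the equilibrium. We assume that $x^*$ is not pure; the other case is similar. Below, $\delta$ denotes various positive numbers independent of $S$. The function $f$ is convex and piecewise linear and has a unique zero, so $f(x,y)\ge\delta\|x-x^*\|$. In particular $x_t\to x^*$, by (b).

Let $S$ be a large cut. By (4) there is a cut in $[S/3,S/2]$. The pair $(I_s,J_s)$ changes at most $N$ times, and only between rounds. So by (9) there are cuts $S/3\le c<c'\le S$ such that $I_s$ has a constant value $I$ on $(c,c']$ and
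$$c'-c\ge\frac S{2N+2}\ge\delta\,(S/\ln S)^{1/2}.$$

By Hoeffding's inequality and the Borel–Cantelli lemma, the following holds almost surely for large $S$: in each subinterval of $[1,S]$ of length at least $S^{1/4}$, at least a quarter of the $\xi_s$ equal $1$. Hence the iterates $x,x'$ at the cuts $c,c'$ satisfy
$$x'-x=\rho\,(e_I-x),\qquad\rho\ge\delta\,(S\ln S)^{-1/2}.$$
Since $x^*$ is not pure, $\|e_I-x\|\ge\delta$. So at one of the two cuts the gap is at least $\delta(S\ln S)^{-1/2}$. It remains to apply (4). ■

**Remark.** By Theorems 1 and 2, the best exponent of a bound for $d_t(k)$, with $k\ge4$ fixed, lies between $2/3$ and $1$. We do not determine it. We conjecture that it is $2/3$, for the following heuristic reason. If the gap stays near $\varepsilon$ from round $t$ to round $2t$, the replies should change about $1/\varepsilon$ times. Each change is mistimed by about one step, of size $1/t$. If these errors add up like independent ones, then $\varepsilon\gtrsim\varepsilon^{-1/2}/t$, that is, $\varepsilon\gtrsim t^{-2/3}$.

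## 4. Convergence on arbitrary convex bodies

On a general convex set the best reply may change in every round, so the proof of Theorem 2 does not apply. We show that the exponent $1/2$ can still be passed.

Let $K\subset\mathbb R^m$ and $L\subset\mathbb R^n$ be compact convex sets with non-empty interiors, and put $k=m+n$. Let $a(p,q)$ be affine in each argument, with $|a|\le1$ on $K\times L$. We identify $K$ and $L$ with $\{1\}\times K$ and $\{1\}\times L$, so that $a$ becomes a bilinear form on $\mathbb R^{m+1}\times\mathbb R^{n+1}$. Set
$$h(Y)=\max_{p\in K}a(p,Y),\qquad g(X)=\min_{q\in L}a(X,q),\qquad f(x,y)=h(y)-g(x).$$
Let $p(Y)$ and $q(X)$ be the lexicographically least points at which these extrema are attained. In (1) we replace the unit vectors by $p(y_{t-1})$ and $q(x_t)$.

**Theorem 3.** *Fix $T\ge2$, and set $D=(2k+6)\ln T$ and $\ell=(T/D)^{1/10}$. In (2), let $u_0,v_0$ be uniform on $[1,2]$, and let $u_t=\ell+\xi_t$, $v_t=\ell+\eta_t$ for $t\ge1$, where $\xi_t,\eta_t$ are exponential with mean $1$. Let $x_0$ and $y_0$ be uniform in $K$ and $L$. If all these variables are independent, then*
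$$\mathbf Ef(x_T,y_T)\le C\Big(\frac{k\ln T}T\Big)^{3/5},$$
*where $C$ is an absolute constant.*

*Proof:* Since $f\le2$, we may assume that $\ell\ge2$. Put $H=\sqrt{DT}$ and $\lambda=\ell^{-5}$, so that $\lambda T=D/\lambda=H$. In unnormalized form the procedure starts at $X_0=u_0x_0$, $Y_0=v_0y_0$, and reads
$$p_t=p(Y_{t-1}),\quad X_t=X_{t-1}+u_tp_t,\quad q_t=q(X_t),\quad Y_t=Y_{t-1}+v_tq_t.$$

For real $r$, the number $\varphi_t(r)=a\big(p(Y_{t-1}+rq_t),q_t\big)$ is a subgradient of the convex function $r\mapsto h(Y_{t-1}+rq_t)$. So $\varphi_t$ is non-decreasing, $|\varphi_t|\le1$, and
$$h(Y_t)-h(Y_{t-1})=\int_0^{v_t}\varphi_t .$$
Define
$$\kappa_t(r)=\varphi_t(r+\ell)-\varphi_t(r),\qquad W_t(r)=\frac1\ell\int_r^{r+\ell}\varphi_t,$$
$$R_t(r)=\int_r^{r+\ell}\varphi_t-\frac\ell2\big(\varphi_t(r)+\varphi_t(r+\ell)\big),\qquad G_t(r)=\int_0^\ell\Big(\frac\ell2-z\Big)\varphi_t(r+z)\,dz.$$
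The functions $W_t$ and $G_t$ are Lipschitz, with $W_t'=\kappa_t/\ell$ and $G_t'=R_t$ almost everywhere. Since $\varphi_t$ is monotone,
$$0\le\kappa_t\le2,\qquad\max\big(\ell\kappa_t,\,|R_t|,\,|G_t|\big)\le\ell^2\kappa_t.\tag{12}$$

Let $F_t$ be one of the seven functions
$$1,\quad\varphi_t,\quad\varphi_t(\cdot+\ell),\quad W_t,\quad\ell\kappa_t,\quad R_t,\quad G_t,$$
with the same choice for all $t$. Then $|\lambda F_t|\le1$. We claim that, with probability $1-O(T^{-2})$, both numbers
$$\Big|\sum_{t=1}^T\Big(F_t(\eta_t)-\int_0^{\eta_t}F_t\Big)\Big|,\qquad\Big|\sum_{t=1}^T\Big(F_t(0)-\int_0^{\eta_t}F_t\Big)\Big|\tag{13}$$
are at most $\lambda\sum_t\int_0^{\eta_t}F_t^2+H$.

For a bounded Borel function $F$ and an exponential variable $\eta$ with mean $1$,
$$\mathbf E\exp\Big(\lambda F(\eta)-\int_0^\eta(e^{\lambda F}-1)\Big)=\int_0^\infty e^{\lambda F(r)}\exp\Big(-\int_0^re^{\lambda F}\Big)\,dr=1.$$
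The function $F_t$ is known before $\eta_t$ is drawn. Apply this identity successively to $F_1,\dots,F_T$, and then to their negatives. Since $e^z-1\le z+z^2$ for $|z|\le1$, the bound on the first number in (13) fails with probability at most $2e^{-D}$. For $F_t=1$ this bound implies
$$\sum\eta_t\le2T,\qquad\Big|\sum\eta_t-T\Big|\le3H,\tag{14}$$
and the same argument applies to the $\xi_t$.

Next prescribe $(X_T,Y_T)$ and run the procedure backward. The function $r\mapsto F_t(\eta_t-r)$ is determined by $Y_t$ and $q_t$, so it is known before $\eta_t$ is drawn. For this process, therefore, the bound on the second number in (13) fails with probability at most $2e^{-D}$.

We transfer this to the true process. For fixed $\xi$ and $\eta$, the map $(X_0,Y_0)\mapsto(X_T,Y_T)$ is a composition of Borel shears. Hence it is a bijection of $\mathbb R^{k+2}$ which preserves volume. Normalize volume so that $K$ and $L$ have volume $1$. Then $(X_0,Y_0)$ has density at most $1$. So, conditionally on $\xi$ and $\eta$, the point $(X_T,Y_T)$ also has density at most $1$.

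When (14) holds for both players, this point lies in the set
$$\{(ux,vy):0\le u,v\le T^2,\ x\in K,\ y\in L\},$$
of volume at most $T^{2k+4}$. By Fubini's theorem, the probability that the true process ends in this set and violates the second bound is at most $2T^{2k+4}e^{-D}=2T^{-2}$. This proves the claim.

From now on we assume all these bounds, and their analogues for the row player. Write $b_t\approx b_t'$ if $\sum_t(b_t-b_t')=O(H)$ with an absolute constant. By the claim,
$$\sum_t\int_0^{\eta_t}F_t^2=O(T)\quad\text{implies}\quad F_t(0)\approx\int_0^{\eta_t}F_t\approx F_t(\eta_t).\tag{15}$$
By (14), this applies to the first four functions. In particular
$$\sum_t\int_0^{\eta_t}\kappa_t=\ell\sum_t\big(W_t(\eta_t)-W_t(0)\big)=O(\ell H).$$
By (12), for each of the last three functions the sum in (15) is then $O(\ell^5H)=O(T)$. So (15) applies to them too, and gives
$$\ell\kappa_t(0)\approx\ell\kappa_t(\eta_t),\qquad R_t(0)\approx R_t(\eta_t)\approx\int_0^{\eta_t}R_t=G_t(\eta_t)-G_t(0)\approx0.$$

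Split the interval $[0,v_t]$ once at $\ell$ and once at $\eta_t$, and add the results:
$$\begin{aligned}2\int_0^{v_t}\varphi_t={}&R_t(0)+R_t(\eta_t)+\frac\ell2\big(\kappa_t(0)-\kappa_t(\eta_t)\big)+\ell\big(\varphi_t(0)+\varphi_t(v_t)\big)\\&+\int_0^{\eta_t}\varphi_t(r)\,dr+\int_0^{\eta_t}\varphi_t(r+\ell)\,dr\\ \approx{}&(\ell+1)\big(\varphi_t(0)+\varphi_t(v_t)\big).\end{aligned}$$
In other words,
$$h(Y_t)-h(Y_{t-1})\approx\tfrac{\ell+1}2\big(a(p_t,q_t)+a(p_{t+1},q_t)\big).$$

For the row player we use the non-decreasing function $r\mapsto-a\big(p_t,q(X_{t-1}+rp_t)\big)$. The same proof applies, because $p_t$ is known before $\xi_t$ is drawn in either direction of time. With $q_0=q(X_0)$ it gives
$$g(X_t)-g(X_{t-1})\approx\tfrac{\ell+1}2\big(a(p_t,q_{t-1})+a(p_t,q_t)\big).$$

The difference of the two right sides telescopes, and $\ell\le H$. So $h(Y_T)-g(X_T)=O(H)$. By (14), each player has total weight $(\ell+1)T+O(H)$. Therefore
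$$f(x_T,y_T)=O\Big(\frac H{\ell T}\Big)=O\big((D/T)^{3/5}\big)$$
with probability $1-O(T^{-2})$. Since $f\le2$ always, the theorem follows. ■

**Example.** Let $K$ and $L$ be the simplices of mixed strategies of an $m\times n$ game. Up to logarithmic factors, Theorem 3 gives an expected gap at most $\varepsilon$ in $O((m+n)\varepsilon^{-5/3})$ rounds. Theorem 2 gives a gap at most $\varepsilon$ in $O((m+n)^{9/2}\varepsilon^{-3/2})$ rounds, from every start and with one fixed sequence.
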